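\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the posterior characterization of
transform-scaled process priors for trait allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transform-scaled process (T-SP) priors, due to Beraha and Favaro, are priors
for trait allocations built from a homogeneous completely random measure (CRM)
by dividing its jumps by the largest one and transforming the ratios. Their
posterior and predictive distributions were obtained by a reduction to the
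posterior theory of CRMs, which rests in turn on Palm calculus or on the marking
and splitting of Poisson processes. We give a short proof that uses only two
facts about point processes: the exponential formula defining a CRM, and the
fact that generating functionals determine laws. The main step concerns the
joint generating functional of the random measure and the sample. Up to an
explicit factor, the test function of the former can be absorbed into the test
function of the latter, and this substitution identifies the posterior. The
proof covers every T-SP prior, with integer-valued scores or dominated
spike-and-slab scores, whenever the sample displays finitely many traits. It
carries over to hierarchical T-SP priors under the same conditions.
\end{abstract}

\section{Introduction}\label{sec1}

In a trait allocation, each data point displays finitely many traits from an
unbounded collection and attaches a score to each of them, as a document does
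with words and their counts. The Bayesian nonparametric approach gives every
trait a weight that governs its scores, and places a prior on the discrete
measure formed by the weights. When the prior is a completely random measure
(CRM), the posterior consists of one independent jump for each observed trait
and a new CRM for the unobserved ones \citep{Jam17,Bro18}. The law of this new
CRM is affected by the size of the sample, but not by its content.

Scaled process priors \citep{Jam15,Cam24} remove this restriction through a
latent scale, which is learned from the data. \citet{BF23} extended them to
general scores by introducing transform-scaled process (T-SP) priors. Their main
result, Theorem~2.4 of that paper, gives the posterior of the scale and,
conditionally on the scale, the posterior of the random measure and the
predictive distribution. Its proof imports the law of a Poisson process below
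its largest point from \citet{Jam15}, deduces that a T-SP is conditionally a
CRM, and then imports the marginal, posterior and predictive distributions of
CRMs from \citet{Jam17}. Most of the work therefore lies in the cited results.

\subsection{Our contributions}

We prove Theorem~2.4 of \citet{BF23}, together with the marginal distribution in
their Theorem~2.3, without any of those results. The proof applies to every T-SP
prior and every integer-valued score distribution, and more generally to
dominated spike-and-slab scores, on the event that the sample displays finitely
many traits. The theorems are theirs, up to a misprint corrected in
Section~\ref{sec:tsp}; our contribution is the proof.

The idea is the following. Let $u^\mu$ be the product of a test function $u$
over the atoms of the random measure $\mu$, and let $v^X$ be the product of a
test function $v$ over the set $X$ of observed traits and their scores.
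Conditionally on the scale, one application of the exponential formula gives
\[
   \E[u^\mu v^X]=L(u)\,\E[(rv)^X]\qquad\text{for all }v,
\]
where the number $L(u)$ and the function $r$ are explicit and do not depend on
$v$. Since $(rv)^X=r^Xv^X$, this says that $\E[u^\mu\mid X]=L(u)\,r^X$, which is
the posterior: $L(u)$ is the generating functional of a CRM, and $r^X$ is that
of one independent jump for each observed trait. The marginal distribution comes
from the same calculation with $u=1$, by the power series of the exponential.
The conditioning on the largest jump is also settled by the exponential formula,
together with the fundamental theorem of calculus.

\subsection{Related works}

\citet{Jam17} derives the posterior of a CRM by an exponential change of measure
and a Palm disintegration, and \citet{Ber25} use Palm calculus for feature
allocations under general point process priors. The simplest earlier derivations
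known to us proceed by splitting. \citet[Theorem~3.1]{Bro18} split the atoms
according to their score in one observation, and then iterate over the sample.
\citet[Proposition~2.1]{Jam23} split them at once into unobserved atoms and a
compound Poisson part. These arguments are brief when the structure theory of
Poisson processes is granted. They rely on the marking theorem, the independence
of the thinned processes, the representation of a finite Poisson process by
i.i.d.\ points, and the identification of the conditional law of each observed
jump. To reach T-SP priors, they must be preceded by the conditioning on the
largest jump. In our proof, the one-line substitution \eqref{eq:subst} takes the
place of the structure theory. It needs no decomposition of the prior, no
conditioning on the number of traits, and no induction on the sample size.

Some ingredients are borrowed. The conditioning step in Lemma~\ref{lem:joint} is
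the calculation with which the marking theorem is usually proved
\citep[Chapter~5]{Kin93}, and separating the zero score vector there is the
analytic counterpart of the splitting just described. The content of
Lemma~\ref{lem:scale} is known \citep{Jam15,BF23}, and we include a direct
proof. Generating functionals of point processes are classical \citep{Moy62}.
The joint functional of a hidden and an observed process is a standard tool in
multitarget tracking \citep{Mah03}, where the posterior is extracted as a ratio
of functional derivatives; see also \citet{Car11} on conditioning a partially
observed Poisson process. We use the same kind of functional, with a
substitution in place of the derivatives.

\subsection{Organization of the paper}

Section~\ref{sec2} sets out the model, states the two theorems, and specializes
them to the Stable case. Section~\ref{sec3} treats several groups of data, and
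Section~\ref{sec4} comments on the scope of the argument.
Appendix~\ref{app} contains the complete proofs of the theorems.

\section{T-SP priors for trait allocations}\label{sec2}

Let $B_0$ be a nonatomic probability measure on a space $\W$ of labels. As
usual, $\W$ is standard Borel; this only serves to make independent draws from
$B_0$ almost surely distinct and recoverable from the sample. Given
$\mu=\sum_{k\ge1}\tau_k\delta_{W_k}$, the observations are
\begin{equation}\label{eq:model}
   Z_i=\sum_{k\ge1}A_{i,k}\delta_{W_k},\qquad
   A_{i,k}\mid\mu\ \overset{\mathrm{ind}}{\sim}\ G_A(\cdot\,;\tau_k),
\end{equation}
and we write $Z_i\mid\mu\sim\mathrm{TrP}(G_A,\mu)$. Here $G_A(a;s)$ is a jointly
measurable probability density in $a$, with respect to a $\sigma$-finite measure
$\nu$ on $\R$ such that $\nu(\{0\})=1$. Counting measure on $\mathbb N_0$ gives
all the score distributions in the theorems of \citet{BF23}, while $\delta_0$
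plus Lebesgue measure allows continuous slabs. In spike-and-slab notation,
$G_A(0;s)=1-\pi_A(s)$ and $G_A(a;s)=\pi_A(s)\tilde G_{A'}(a;s)$ for $a\ne0$.

Fix $n\ge1$. Given $\tau_k=s$, the score vector $A_k=(A_{1,k},\dots,A_{n,k})$
has density $p(a;s)=\prod_{i=1}^nG_A(a_i;s)$ with respect to $\nu^n$. The sample
$Z_{1:n}=(Z_1,\dots,Z_n)$ carries the same information as the set
\[
   X=\{(W_k,A_k):A_k\ne0\}\subset\X:=\W\times(\R^n\setminus\{0\}),
\]
and we identify the two. The number of displayed traits is $k_n=|X|$. When it is
finite, we list the points of $X$ as $(W_l^*,a_l)$, $l=1,\dots,k_n$, and put
$\mathcal B_l=\{i:a_{i,l}\neq0\}$ and $m_l=|\mathcal B_l|$.

Let $\kappa$ be the restriction of $B_0\otimes\nu^n$ to $\X$. Densities of the
sample refer to the $\sigma$-finite measure $Q$ on finite subsets of $\X$ given
by
\begin{equation}\label{eq:Q}
   \int F\,\dd Q=\sum_{k\ge0}\frac1{k!}\int_{\X^k}
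   F(\{x_1,\dots,x_k\})\,\kappa(\dd x_1)\cdots\kappa(\dd x_k).
\end{equation}
This is the meaning of the customary differentials $\dd a_{i,l}$ and
$B_0(\dd W_l^*)$, with $1/k!$ recording that the traits are unordered.

\subsection{A review of CRM priors}

For a countable collection $\xi$ of points in a measurable space, write
$u^\xi=\prod_{y\in\xi}u(y)$. A \emph{test function} is a measurable function
with values in $[0,1]$. Collections of points carry the $\sigma$-field generated
by the counts $\xi(C)$, and a discrete measure $\sum_k\tau_k\delta_{W_k}$ is
identified with the collection of its atoms $(\tau_k,W_k)$.

A CRM with L\'evy intensity $\Lambda$ is a random discrete measure $\mu$ whose
atoms form a Poisson process with mean measure $\Lambda$. That is, for every
test function $u$,
\begin{equation}\label{eq:exp}
   \E[u^\mu]=\exp\Big\{-\int(1-u)\,\dd\Lambda\Big\}.
\end{equation}
This exponential formula \citep[Chapter~3]{Kin93} may be taken as the
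definition, because of the following standard fact.

\begin{lemma}\label{lem:unique}
A finite measure on collections of points is determined by the integrals of
$\xi\mapsto u^\xi$, as $u$ ranges over test functions. Likewise, the law of a
pair $(\xi,\xi')$ is determined by the expectations $\E[u^\xi v^{\xi'}]$.
\end{lemma}

\begin{proof}
The functions $\xi\mapsto u^\xi$ are bounded and measurable, include the
constant $1$, and are closed under products. They generate the $\sigma$-field,
since $u=1-\frac12I_C$ gives $u^\xi=2^{-\xi(C)}$. The functional monotone class
theorem gives the first claim. A pair is a single collection in the disjoint
union of the two spaces.
\end{proof}

\subsection{T-SP priors: definition and posterior analysis}\label{sec:tsp}

Let $\theta>0$, and let $\rho\ge0$ satisfy $\int_0^\infty\rho(x)\,\dd x=\infty$
and $\int_0^\infty\min(1,x)\rho(x)\,\dd x<\infty$. Let
$\Delta_1>\Delta_2>\cdots$ be the jumps of a CRM with intensity
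$\theta\rho(x)\,\dd x\,B_0(\dd w)$. By \eqref{eq:exp},
$\Pr(\Delta_1\le\zeta)=\exp\{-\theta\int_\zeta^\infty\rho\}$, so that $\Delta_1$
has density
\[
   f_{\Delta_1}(\zeta)=\theta\rho(\zeta)
   \exp\Big\{-\theta\int_\zeta^\infty\rho(x)\,\dd x\Big\}.
\]

\begin{definition}[\citealp{BF23}]\label{def:tsp}
Let $h\ge0$ be such that $f_{\Delta_{1,h}}=hf_{\Delta_1}$ is a probability
density, and let $T:(0,1)\to(T_0,T_1)\subset\R_+$ be a diffeomorphism. Draw
$\Delta_{1,h}$ from $f_{\Delta_{1,h}}$. Given $\Delta_{1,h}=\zeta$, draw
$(\tau_k)_{k\ge1}$ from the conditional law of
$(T(\Delta_{k+1}/\Delta_1))_{k\ge1}$ given $\Delta_1=\zeta$. Independently, draw
$(W_k)_{k\ge1}$ i.i.d.\ from $B_0$. The law of $\mu=\sum_k\tau_k\delta_{W_k}$ is
denoted by $\textup{T-SP}(\theta,\rho,h,T,B_0)$.
\end{definition}

The observations depend on $\Delta_{1,h}$ only through $\mu$, and conditional
statements are understood almost surely. For integers $k\ge0$, set
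\begin{align*}
   \rho_k(s,\zeta)&=(1-\pi_A(s))^k\,
     \frac{\zeta\rho(\zeta T^{-1}(s))}{|T'(T^{-1}(s))|}\,I_{(T_0,T_1)}(s),\\
   \psi_k(\zeta)&=\int\big[1-(1-\pi_A(s))^k\big]\rho_0(s,\zeta)\,\dd s,
\end{align*}
and abbreviate $\lambda_a(s,\zeta)=p(a;s)\rho_0(s,\zeta)$ for $a\in\R^n$. Thus
\begin{equation}\label{eq:lambda}
   \lambda_0=\rho_n,\qquad
   \lambda_{a_l}(s,\zeta)=\pi_A(s)^{m_l}\rho_{n-m_l}(s,\zeta)
   \prod_{i\in\mathcal B_l}\tilde G_{A'}(a_{i,l};s),
\end{equation}
and, because $p(\cdot\,;s)$ integrates to one,
\begin{equation}\label{eq:psi}
   \psi_n(\zeta)=\int_{a\ne0}\int\lambda_a(s,\zeta)\,\dd s\,\nu^n(\dd a).
\end{equation}
We first state the distribution of the sample given the scale.

\begin{theorem}\label{thm:marg}
Let $Z_{1:n}$ follow \eqref{eq:model} with
$\mu\sim\textup{T-SP}(\theta,\rho,h,T,B_0)$, and condition on
$\Delta_{1,h}=\zeta$. If $\psi_n(\zeta)=\infty$, then $k_n=\infty$ almost
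surely. If $\psi_n(\zeta)<\infty$, then $k_n<\infty$ almost surely, and the
sample has density
\begin{equation}\label{eq:marg}
   \ell(\zeta;X)=\theta^{k_n}e^{-\theta\psi_n(\zeta)}
   \prod_{l=1}^{k_n}\int\lambda_{a_l}(s,\zeta)\,\dd s
\end{equation}
with respect to $Q$.
\end{theorem}

The proof is in Appendix~\ref{app:marg}. We put $\ell(\zeta;X)=0$ when
$\psi_n(\zeta)=\infty$. The integrability condition (4) of \citet{BF23} reads
$\E[\psi_1(\Delta_{1,h})]<\infty$. Since $\psi_n\le n\psi_1$, it implies that
$k_n<\infty$ almost surely, but we do not need to assume it. We can now state
the main theorem.

\begin{theorem}\label{thm:post}
Let $Z_{1:n+1}$ follow \eqref{eq:model} with
$\mu\sim\textup{T-SP}(\theta,\rho,h,T,B_0)$. On the event $\{k_n<\infty\}$, the
conditional density of $\Delta_{1,h}$ given $Z_{1:n}$ is
\begin{equation}\label{eq:postscale}
   f_{\Delta_{1,h}\mid Z_{1:n}}(\zeta)\propto
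   \ell(\zeta;X)\,f_{\Delta_{1,h}}(\zeta).
\end{equation}
On the same event, given $Z_{1:n}$ and $\Delta_{1,h}=\zeta$:
\begin{itemize}
\item[i)] $\mu$ is distributed as
\begin{equation}\label{eq:post}
   \mu'+\sum_{l=1}^{k_n}J_l^*\delta_{W_l^*},
\end{equation}
where $\mu',J_1^*,\dots,J_{k_n}^*$ are independent, $\mu'$ is a CRM with
intensity $\theta\rho_n(s,\zeta)\,\dd s\,B_0(\dd w)$, and $J_l^*$ has density
proportional to the function $\lambda_{a_l}(\cdot\,,\zeta)$ in
\eqref{eq:lambda};
\item[ii)] $Z_{n+1}$ is distributed as
\[
   Z'_{n+1}+\sum_{l=1}^{k_n}A^*_{n+1,l}\delta_{W_l^*},
\]
where $Z'_{n+1},A^*_{n+1,1},\dots,A^*_{n+1,k_n}$ are independent, with
$Z'_{n+1}\mid\mu'\sim\mathrm{TrP}(G_A,\mu')$ and
$A^*_{n+1,l}\mid J_l^*\sim G_A(\cdot\,;J_l^*)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:post}. Formula (8) of \citet{BF23}, which
corresponds to \eqref{eq:postscale}, is printed without the factor
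$\pi_A(s)^{m_l}$ of \eqref{eq:lambda}. This is a misprint: the factor appears in
their Theorem~2.3 and in their proof, and without it the integral diverges for
Bernoulli scores, a Stable $\rho$ and $T$ the identity. We have also restored a
minus sign in $f_{\Delta_1}$, and written $|T'|$ so that $T$ may be decreasing.

\subsection{An example}

The negative-Binomial predictive law of \citet{BF23} follows from the two
theorems. Take $\rho(x)=\alpha x^{-1-\alpha}$ with $\alpha\in(0,1)$, choose $h$
so that $Y=\Delta_{1,h}^{-\alpha}$ is Gamma with shape $c$ and rate $\theta$,
and assume $\psi_1(1)<\infty$. Since
$\rho_k(s,\zeta)=\zeta^{-\alpha}\rho_k(s,1)$, the likelihood \eqref{eq:marg} is
proportional to $Y^{k_n}e^{-\theta Y\psi_n(1)}$. Hence the posterior of $Y$ is
Gamma with shape $c+k_n$ and rate $\theta(1+\psi_n(1))$.

Now apply \eqref{eq:exp} to $\mu'$ with $u(s,w)=1-(1-z)\pi_A(s)$, for
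$z\in[0,1]$. It shows that, given $Y$ and the sample, the number of new traits
in $Z_{n+1}$ is Poisson with mean $\theta Y(\psi_{n+1}(1)-\psi_n(1))$. Given the
sample alone, this number is therefore negative-Binomial with parameters $c+k_n$
and $(1+\psi_n(1))/(1+\psi_{n+1}(1))$.

\section{Hierarchical T-SP priors}\label{sec3}

For $g$ groups of data, the hierarchical prior of \citet{BF23} starts from
$\mu_0=\sum_k\tau_{0,k}\delta_{W_k}\sim\textup{T-SP}(\theta,\rho,h,T,B_0)$.
Given $\mu_0$ and the scale, the weights $\tau_{j,k}$, for $j=1,\dots,g$ and
$k\ge1$, are independent with jointly measurable densities
$f_j(\cdot\,;\tau_{0,k})$ on $\R_+$. Given all the weights, the groups are
independent, and group $j$ consists of $n_j$ observations drawn as in
\eqref{eq:model} from $\mu_j=\sum_k\tau_{j,k}\delta_{W_k}$.

Pool the $n=n_1+\dots+n_g$ observations. For $s=(s_0,\dots,s_g)$ and
$a=(a_{j,i})$, redefine
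\[
   \lambda_a(s,\zeta)=\rho_0(s_0,\zeta)\prod_{j=1}^g
   \Big[f_j(s_j;s_0)\prod_{i=1}^{n_j}G_A(a_{j,i};s_j)\Big],
\]
and define $\psi_n$ by \eqref{eq:psi}, with $\dd s$ denoting Lebesgue measure on
$\R_+^{g+1}$.

\begin{theorem}\label{thm:hier}
With these definitions, Theorem~\ref{thm:marg} holds for the pooled sample, and
\eqref{eq:postscale} holds on $\{k_n<\infty\}$. On that event, given the sample
and $\Delta_{1,h}=\zeta$, the points $(\tau_{0,k},\dots,\tau_{g,k},W_k)$ are
distributed as the union of a Poisson process with mean measure
$\theta\lambda_0(s,\zeta)\,\dd s\,B_0(\dd w)$ and the points $(J_l^*,W_l^*)$,
$l=1,\dots,k_n$. The process and the vectors $J_l^*$ are mutually independent,
and $J_l^*$ has density proportional to $\lambda_{a_l}(\cdot\,,\zeta)$.
\end{theorem}

The proof is in Appendix~\ref{app:hier}. For fixed $s_0$, each $\lambda_a$
factorizes over the groups. The group weights thus remain conditionally
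independent given $\mu_0$, which is the form of the posterior in
\citet[Theorem~3.3]{BF23}.

\section{Discussion}\label{sec4}

The posterior analysis of T-SP priors comes down to three operations on the
exponential formula: integrating an exact derivative handles the largest jump,
expanding the exponential gives the marginal distribution, and substituting one
test function for another gives the posterior. After the first operation, the
ingredients $\rho$ and $T$ enter only through the function $\rho_0$, and the
dimension of the weights plays no role. The argument does use the conditional
Poisson form of the prior. It makes no claim about the general point process
priors of \citet{Ber25}, whose posteriors are expressed through Palm
distributions.

\appendix

\section{Proofs of the main results}\label{app}

Write $\E_\zeta$ for expectation given $\Delta_{1,h}=\zeta$. All interchanges of
integrals below involve nonnegative functions. Infinite products have factors in
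$[0,1]$, so their expectations are limits of those of the partial products.

\begin{lemma}\label{lem:scale}
For every test function $U$ on $(T_0,T_1)$,
\begin{equation}\label{eq:prod}
   \E_\zeta\Big[\prod_{k\ge1}U(\tau_k)\Big]
   =\exp\Big\{-\theta\int(1-U(s))\,\rho_0(s,\zeta)\,\dd s\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=\{\Delta_1,\Delta_2,\dots\}$ and $\xi_\zeta=\xi\cap(0,\zeta)$. For a
test function $V$ on $(0,\infty)$, formula \eqref{eq:exp} gives
\begin{equation}\label{eq:below}
   \E[V^{\xi_\zeta}]=\exp\Big\{-\theta\int_0^\zeta(1-V)\rho\Big\}.
\end{equation}
Let $D$ have density $f_{\Delta_1}$ and be independent of $\xi$, and put
$H(\zeta)=\theta\int_\zeta^\infty\rho+\theta\int_0^\zeta(1-V)\rho$. Then
\[
   \E\big[V^{\{D\}\cup\xi_D}\big]
   =\int_0^\infty\theta V(\zeta)\rho(\zeta)e^{-H(\zeta)}\,\dd\zeta
   =\exp\Big\{-\theta\int_0^\infty(1-V)\rho\Big\}=\E[V^\xi].
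\]
Indeed, if $\int_0^\infty(1-V)\rho=\infty$, both middle terms vanish. Otherwise
$H$ is locally absolutely continuous, with $H'=-\theta V\rho$ and
$H(0+)=\infty$, so the integrand is the derivative of $e^{-H}$ and the integral
is $e^{-H(\infty)}$.

By Lemma~\ref{lem:unique}, $\{D\}\cup\xi_D$ has the law of $\xi$, and its
largest point is $D$. Hence the law of $\xi_\zeta$ is a version of the
conditional law of $\{\Delta_2,\Delta_3,\dots\}$ given $\Delta_1=\zeta$. Any
version may be used in Definition~\ref{def:tsp}, because
$f_{\Delta_{1,h}}=hf_{\Delta_1}$. Now take $V(x)=U(T(x/\zeta))$ on $(0,\zeta)$
in \eqref{eq:below}, and change variables to $s=T(x/\zeta)$.
\end{proof}

For fixed $\zeta$, a test function $u(s,w)$ and $(w,a)\in\X$, define
\begin{align*}
   L(u)&=\exp\Big\{-\theta\iint(1-u(s,w))\,\lambda_0(s,\zeta)\,
          \dd s\,B_0(\dd w)\Big\},\\
   b_u(w,a)&=\theta\int u(s,w)\,\lambda_a(s,\zeta)\,\dd s,
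\end{align*}
and write $b$ for $b_u$ when $u\equiv1$. Then $L(1)=1$ and $0\le b_u\le b$, and
$\int b\,\dd\kappa=\theta\psi_n(\zeta)$ by \eqref{eq:psi}.

\begin{lemma}\label{lem:joint}
If $\psi_n(\zeta)<\infty$, then for all test functions $u$ and $v$,
\begin{equation}\label{eq:joint}
   \E_\zeta[u^\mu v^X]=L(u)\exp\Big\{-\int_\X(b-v\,b_u)\,\dd\kappa\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Set $v(w,0)=1$, so that $u^\mu v^X=\prod_ku(\tau_k,W_k)v(W_k,A_k)$. Given the
weights, the factors are independent, and the $k$-th has mean $U(\tau_k)$, where
\[
   1-U(s)=\iint\big[1-u(s,w)v(w,a)\big]\,p(a;s)\,\nu^n(\dd a)\,B_0(\dd w).
\]
Insert this in \eqref{eq:prod}. The part $a=0$ of the integral gives $L(u)$, and
the part $a\ne0$ gives the other factor in \eqref{eq:joint}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:marg}}\label{app:marg}

Taking $U(s)=(1+p(0;s))/2$ in \eqref{eq:prod} gives
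$\E_\zeta[2^{-k_n}]=e^{-\theta\psi_n(\zeta)/2}$. Hence $k_n=\infty$ almost
surely if $\psi_n(\zeta)=\infty$. Otherwise, take $u\equiv1$ in
\eqref{eq:joint} and expand the exponential. By \eqref{eq:Q},
\[
   \E_\zeta[v^X]
   =e^{-\theta\psi_n(\zeta)}\sum_{k\ge0}\frac1{k!}
     \Big(\int vb\,\dd\kappa\Big)^k
   =\int v^\xi\,e^{-\theta\psi_n(\zeta)}\,b^\xi\,Q(\dd\xi).
\]
By Lemma~\ref{lem:unique}, the law of $X$ is
$e^{-\theta\psi_n(\zeta)}b^\xi Q(\dd\xi)$. It is carried by finite sets, and its
density is \eqref{eq:marg}. \qed

\subsection{Proof of Theorem \ref{thm:post}}\label{app:post}

By Theorem~\ref{thm:marg}, on $\{k_n<\infty\}$ the pair $(\Delta_{1,h},X)$ has
density $f_{\Delta_{1,h}}(\zeta)\ell(\zeta;\xi)$ with respect to
$\dd\zeta\,Q(\dd\xi)$. This gives \eqref{eq:postscale}. The same theorem shows
that, for i) and ii), it suffices to fix $\zeta$ with $\psi_n(\zeta)<\infty$.

For i), let $\mu^*$ be generated from $X$ as prescribed in \eqref{eq:post}. This
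is well defined: $b$ is $\kappa$-integrable and $X$ has density proportional to
$b^\xi$, so almost surely $0<b<\infty$ at every point of $X$. Given a test
function $u$, put $r=b_u/b$ where $0<b<\infty$, and $r=0$ elsewhere. Then $r$ is
a test function, and $rb=b_u$ holds $\kappa$-almost everywhere. Conditionally on
$X$, the variable $u^{\mu'}$ has mean $L(u)$ by \eqref{eq:exp}, and
$u(J_l^*,W_l^*)$ has mean $r(W_l^*,a_l)$. These variables are independent by
construction, so $\E_\zeta[u^{\mu^*}\mid X]=L(u)\,r^X$. Applying
\eqref{eq:joint}, first to the pair $(1,rv)$ and then to the pair $(u,v)$, we
obtain
\begin{equation}\label{eq:subst}
   \E_\zeta[u^{\mu^*}v^X]
   =L(u)\,\E_\zeta[(rv)^X]
   =L(u)\,e^{-\int(b-v\,b_u)\,\dd\kappa}
   =\E_\zeta[u^\mu v^X].
\end{equation}
By Lemma~\ref{lem:unique}, $(\mu^*,X)$ and $(\mu,X)$ have the same law given
$\Delta_{1,h}=\zeta$. This is i).

For ii), given $(\mu,\Delta_{1,h},Z_{1:n})$, the observation $Z_{n+1}$ scores
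the atoms of $\mu$ independently. By i), we may score instead the atoms of
$\mu'$ and the jumps $J_1^*,\dots,J_{k_n}^*$. These $k_n+1$ components are
independent, and so are the scores they produce. \qed

\subsection{Proof of Theorem \ref{thm:hier}}\label{app:hier}

Put $\tau_k=(\tau_{0,k},\dots,\tau_{g,k})$, and let $U$ be a test function on
$\R_+^{g+1}$. Condition on $(\tau_{0,k})_{k\ge1}$, and apply
Lemma~\ref{lem:scale} to the test function
\[
   s_0\mapsto\int U(s_0,\dots,s_g)\prod_{j=1}^gf_j(s_j;s_0)\,
   \dd s_1\cdots\dd s_g.
\]
This gives \eqref{eq:prod} for the vectors $\tau_k$, with
$\rho_0(s_0,\zeta)\prod_jf_j(s_j;s_0)$ in place of $\rho_0(s,\zeta)$. Given
these vectors, the pairs $(W_k,A_k)$ are independent with laws
$B_0(\dd w)\,p(a;\tau_k)\,\nu^n(\dd a)$, where now
$p(a;s)=\prod_{j,i}G_A(a_{j,i};s_j)$. Lemma~\ref{lem:joint},
Theorem~\ref{thm:marg}, formula \eqref{eq:postscale} and part i) of
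Theorem~\ref{thm:post} were deduced from these two properties alone, so their
proofs apply unchanged. \qed

\end{document}
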